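# Guaranteed goal-oriented a posteriori error bounds for Dirichlet boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L^2$ Dirichlet boundary control of a convection diffusion reaction equation with box constraints, discretized by the local discontinuous Galerkin method. The known dual-weighted residual estimate for the objective functional contains the unknown solution. On convex polygons and polyhedra we replace it by a guaranteed enclosure of the optimal cost, which is quadratic in computable residuals, has explicit constants, and holds on every conforming simplicial mesh. The same residuals bound the error in a mesh-independent norm. On shape-regular meshes with bounded mesh Péclet and Damköhler numbers they are locally efficient, up to jump and oscillation terms. On quasi-uniform meshes of a convex polygon with largest angle $\theta$, for fixed coefficients and a desired state in $H^1$, the width of the enclosure and the cost error are $O(h^{2r})$ for every $r<\min\{1,\pi/\theta-1/2\}$. On shape-regular meshes of nonconvex Lipschitz polygons, a quadratic bound holds with a non-explicit constant.

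*Keywords:* Dirichlet boundary optimal control; local discontinuous Galerkin; goal-oriented error control; guaranteed bounds; convection diffusion equation

## 1. Introduction

In flow control and in the design of transport processes, the control often acts through boundary values, and the number one needs is the optimal cost. Adaptive methods approximate it by repeating the steps

$$\textbf{SOLVE}\to\textbf{ESTIMATE}\to\textbf{MARK}\to\textbf{REFINE}.$$

The loop can be stopped safely only if the second step delivers a true bound.

The usual tool for this step is the dual-weighted residual method [2], extended to control constraints in [3,4]. Its weights depend on the exact solution and must be approximated. Guaranteed bounds for cost functionals [5–7] and fully computable error bounds [8] are known when the control enters the usual $H^1$ formulation of the state equation.

We study a problem where it does not:

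$$\min_{u\in U^{ad}}\ J(y,u)=\tfrac12\|y-y^d\|^2+\tfrac\omega2\|u\|_\Gamma^2 \tag{1}$$

subject to

$$Ay:=\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma=\partial\Omega. \tag{2}$$

Here $\epsilon,\alpha,\omega>0$ are constants, $\beta\in W^{1,\infty}(\Omega)^d$ is divergence free, $f,y^d\in L^2(\Omega)$, and $U^{ad}=\{u\in L^2(\Gamma):u^a\le u\le u^b\}$ with numbers $u^a<u^b$. Except in Section 3.3, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope with $M$ facets. The difficulty is that the control, and with it the normal derivative of the adjoint, must be estimated in $L^2(\Gamma)$, which the energy norm does not do.

Yücel [1] treated (1)–(2) on convex polygons by the linear local discontinuous Galerkin (LDG) method. His Theorems 3.2 and 3.3 represent the cost error and estimate it by weighted residuals, a complementarity mismatch and oscillations. These terms involve the exact state, adjoint, control and active sets. They are then replaced by local averages and approximate active sets, without proof that a bound survives, and the reported effectivity indices are below one on coarse meshes.

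Residual estimators for norms of the error are given in [9,10] for energy-space controls, in [11] for conforming elements, and in [12] for the LDG method. For the LDG control, the recent a priori analysis [13] gives the order $1/2$. For conforming elements on quasi-uniform meshes, every order below $\min\{1,\pi/\theta-1/2\}$ is known [14], where $\theta$ is the largest angle. We know of no guaranteed and fully computable bound for the cost of (1)–(2).

We prove the following for LDG methods of any degree $k\ge1$.

* **Guaranteed enclosure (Theorem 3.3).** A computable value $J_h^c$ and computable residual norms $\eta_y,\eta_z$ satisfy
$$-\eta_y\eta_z-\frac{\|\beta\|_\infty+\sqrt{\alpha\epsilon}}{2\omega}\,\eta_z^2\ \le\ J(y,u)-J_h^c\ \le\ \eta_y\eta_z+\frac{M}{2\alpha}\,\eta_y^2 .$$
No mesh condition, saturation assumption or knowledge of the active sets is needed. The prefactors stay bounded as $\epsilon\to0$.
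* **Reliability and efficiency (Theorem 3.4).** The estimator bounds the error in a mesh-independent norm. On shape-regular meshes with bounded mesh Péclet and Damköhler numbers, it is locally efficient up to jumps and oscillation.
* **Nonconvex polygons (Theorem 3.5).** On shape-regular meshes, a quadratic bound holds with a non-explicit constant.
* **Order (Theorem 4.1).** Suppose that the meshes are quasi-uniform, the coefficients are fixed, $y\in H^{r+1/2}$ and $z\in H^{r+3/2}$ with $1/2\le r<1$. Then, up to logarithms, the enclosure has width $O(h^{2r})$ and the LDG control converges with order $r$.

The main device is an explicit concave supersolution $\varphi$ of the adjoint equation. It weights the state residual, and $1/\varphi$ weights the adjoint residual.

Several ingredients have precedents. Distance-weighted energies are classical for $L^2$ boundary data [15]. Distance weights appear in a posteriori bounds for fluxes in $H^{-1/2}(\Gamma)$ [16] and in a priori bounds for fluxes in $L^2(\Gamma)$ [17]. We use numerical fluxes for equilibration in the spirit of [18], and moment-preserving reconstructions in the spirit of [19].

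Section 2 introduces the discretization and the weight. Section 3 contains the a posteriori analysis, Section 4 the order of convergence, and Section 5 our conclusions.

## 2. Model problem

We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the inner product and norm of $L^2(S)$, omit $S=\Omega$, and use $\langle\cdot,\cdot\rangle$ on surfaces. Put $b=\||\beta|\|_{L^\infty}$, $A^*=-\epsilon\Delta-\beta\cdot\nabla+\alpha$, and

$$a(v,w)=(\epsilon\nabla v-\beta v,\nabla w)+\alpha(v,w),\qquad v\in H^1(\Omega),\ w\in H^1_0(\Omega).$$

For $g\in L^2(\Gamma)$, let $y(g)$ be the very weak solution of (2) with datum $g$. The map $g\mapsto y(g)$ is continuous into $L^2(\Omega)$, and $y(g)\in H^1(\Omega)$ is the weak solution when $g$ is Lipschitz. This also holds on nonconvex Lipschitz polygons; see, e.g., [20]. Lipschitz controls are dense in $U^{ad}$.

The unique optimal pair $(y,u)$ and the adjoint $z\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfy

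$$A^*z=y-y^d,\qquad \lambda:=\epsilon\partial_nz,\qquad u=P(\lambda/\omega), \tag{3}$$

where $P$ is the pointwise projection onto $[u^a,u^b]$.

**The LDG method.** Let $\mathcal T_h$ be a conforming simplicial mesh. An element $K$ has diameter $h_K$, barycenter $x_K$ and outer normal $n_K$. Let $V_h$ and $U_h$ consist of the discontinuous piecewise polynomials of degree $k\ge1$ on $\Omega$ and on $\Gamma$, and let $U_h^{ad}=U_h\cap U^{ad}$. The $L^2$ projections onto $\mathbb P_k$ on elements and on faces are $\Pi$ and $\Pi_E$.

On interior faces, $[\![\cdot]\!]$ and $\{\cdot\}$ are the usual jump and average, and $\hat v=\{v\}+\mathbf C_{12}\cdot[\![v]\!]$ with $\mathbf C_{12}$ constant on each face. For a boundary datum $g$, we set $[\![v]\!]=(v-g)n$ and $\hat v=g$ on $\Gamma$. The upwind trace, with exterior value $g$, is $\tilde v$. Test functions and $z_h$ always carry the datum $0$. Define $G(v,g)\in V_h^d$ by

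$$(G(v,g),\mathbf w)_K=-(v,\nabla\cdot\mathbf w)_K+\langle\hat v,\mathbf w\cdot n_K\rangle_{\partial K}\qquad\forall\,\mathbf w\in\mathbb P_k^d. \tag{4}$$

With a penalty parameter $c>0$, put

$$B(v,g;w)=\epsilon(G(v,g),G(w,0))+\sum_E\frac{c\epsilon}{h_E}\langle[\![v]\!],[\![w]\!]\rangle_E+\sum_K\Big(\alpha(v,w)_K-(\beta v,\nabla w)_K+\langle\beta\cdot n_K\tilde v,w\rangle_{\partial K}\Big).$$

The discrete optimality system for $y_h,z_h\in V_h$, $u_h\in U_h^{ad}$ and $\lambda_h\in U_h$ is

$$B(y_h,u_h;w)=(f,w)\qquad\forall w\in V_h, \tag{5a}$$
$$B(v,g;z_h)=(y_h-y^d,v)+\langle\lambda_h,g\rangle_\Gamma\qquad\forall (v,g)\in V_h\times U_h, \tag{5b}$$
$$\langle\omega u_h-\lambda_h,g-u_h\rangle_\Gamma\ge0\qquad\forall g\in U_h^{ad}. \tag{5c}$$

The discrete cost is $J_h=\frac12\|y_h-\Pi y^d\|^2+\frac\omega2\|u_h\|_\Gamma^2$.

This is the method of [1] with the flux variables eliminated and two adjustments. The penalty has the dissipative sign of [21], and, as in [13], $\lambda_h$ includes the penalty and inflow terms. Neither adjustment matters for Theorems 3.1 and 3.3, which use neither (5c) nor the sign of $c$.

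Let $q_h=G(y_h,u_h)$ and $p_h=G(z_h,0)$. Testing (5a) and (5b) with $w\in\mathbb P_k(K)$ gives

$$\begin{aligned}(\epsilon q_h-\beta y_h,\nabla w)_K+\alpha(y_h,w)_K-\langle\sigma_K,w\rangle_{\partial K}&=(f,w)_K,\\ (\epsilon p_h+\beta z_h,\nabla w)_K+\alpha(z_h,w)_K-\langle\tau_K,w\rangle_{\partial K}&=(y_h-y^d,w)_K,\end{aligned} \tag{6}$$

with the numerical fluxes

$$\sigma_K=\Pi_E\big[(\epsilon\hat q_h-c\epsilon h_E^{-1}[\![y_h]\!]-\beta\tilde y_h)\cdot n_K\big],\qquad \tau_K=\Pi_E\big[(\epsilon\hat p_h-c\epsilon h_E^{-1}[\![z_h]\!]+\beta\check z_h)\cdot n_K\big].$$

Here $\hat q=\{q\}-\mathbf C_{12}[\![q]\!]$ on interior faces, $\hat q=q$ on $\Gamma$, and $\check z_h$ is the downwind trace. The fluxes from the two sides of an interior face sum to zero, and $\tau_K=\lambda_h$ on $\Gamma$.

**Reconstructions.** Let $\chi_K$ and $\chi_E$ be the products of the barycentric coordinates belonging to the vertices of $K$ and of $E$.

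Start from the continuous nodal average of $y_h$. Add face terms $\chi_Ep_E$, with $p_E$ homogeneous of degree $k$ in the barycentric coordinates of $E$. Then add element terms $\chi_K^2p_K$ with $p_K\in\mathbb P_k$. These local corrections determine $s\in H^1(\Omega)$ with

$$\Pi_E(s-\hat y_h)=0\ \text{ on every face},\qquad \Pi s=y_h. \tag{7}$$

For the adjoint, start from the nodal average of $z_h$ with zero boundary values. For each boundary face $E\subset\partial K$, add a multiple of $\chi_K\chi_E$. This function vanishes on $\partial K$, its gradient vanishes on $\partial K\setminus E$, and its normal derivative is negative inside $E$. Then add multiples of $\chi_K^2$. We obtain $t\in H_0^1(\Omega)$ such that, with $\lambda_t:=\epsilon\partial_nt$,

$$\int_E(\lambda_t-\lambda_h)=0\quad(E\subset\Gamma),\qquad\int_K(t-z_h)=0\quad(K\in\mathcal T_h). \tag{8}$$

The reconstructed control is $\tilde u=P(\lambda_t/\omega)$. The residuals are

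$$R(w)=(f,w)-a(s,w),\qquad R^*(v)=(s-y^d,v)-a(v,t)+\langle\lambda_t,v\rangle_\Gamma ,$$

for $w\in H_0^1(\Omega)$ and $v\in H^1(\Omega)$. Their local parts are

$$R_K(w)=(F_K,w)_K+\langle j_K,w\rangle_{\partial K},\qquad R_K^*(v)=(F_K^*,v)_K+\langle j^*_K,v\rangle_{\partial K},$$

where

$$\begin{aligned}F_K&=f-As,& j_K&=\sigma_K+\Pi_E(\beta\cdot n_K\,s)-\epsilon\partial_{n_K}s,\\ F_K^*&=s-y^d-A^*t,& j_K^*&=\tau_K-\Pi_E(\beta\cdot n_K\,t)-\epsilon\partial_{n_K}t,\end{aligned}$$

except that $j_K^*=0$ on $\Gamma$.

**Lemma 2.1.** *We have $R=\sum_KR_K$ on $H_0^1(\Omega)$ and $R^*=\sum_KR_K^*$ on $H^1(\Omega)$. With $\beta_K$ the mean of $\beta$ on $K$,*

$$R_K^*(1)=0,\qquad R_K(p)=\big((\beta-\beta_K)(s-y_h),\nabla p\big)_K\quad\forall p\in\mathbb P_k(K). \tag{9}$$

*Proof.* The two decompositions follow by elementwise integration by parts, since the numerical and convective fluxes cancel across interior faces. By (7), (8) and (6),

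$$R_K^*(1)=(y_h-y^d-\alpha z_h,1)_K+\langle\tau_K,1\rangle_{\partial K}=0.$$

Integration by parts and (6) give

$$R_K(p)=\big(\epsilon(q_h-\nabla s)+\beta(s-y_h),\nabla p\big)_K-\alpha(s-y_h,p)_K.$$

By (4) and (7), $q_h=\Pi\nabla s$, and $s-y_h$ is orthogonal to $\mathbb P_k(K)$. This proves (9). ∎

**The weight.** Let $\delta_i$ be the distance to the hyperplane of the $i$th facet, so that $\delta=\min_i\delta_i$ is the distance to $\Gamma$. Define

$$\gamma=b+\sqrt{\alpha\epsilon},\qquad\kappa=\frac{2\gamma}{\epsilon},\qquad\varphi_i=1-e^{-\kappa\delta_i},\qquad\varphi=\Big(\sum_{i=1}^M\frac1{\varphi_i}\Big)^{-1},$$

$$\mu=-\Delta\varphi,\qquad m=\frac{\epsilon\mu}{4}+\frac\alpha M,\qquad |||v|||^2=\epsilon\|\varphi^{1/2}\nabla v\|^2+\|m^{1/2}v\|^2 .$$

Let $\varphi_K=\varphi(x_K)$, and let $\mu_K$ be the mean of $\mu$ on $K$.

Some statements assume the following mesh condition:

$$\mathcal T_h\text{ is shape regular, and }\ \kappa h_K=\frac{2bh_K}{\epsilon}+2h_K\sqrt{\frac\alpha\epsilon}\le\Lambda\ \text{ for all }K. \tag{H}$$

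Unless stated otherwise, $\lesssim$ and $\approx$ hide constants that depend only on $\Omega$, $k$, $c$, $\max|\mathbf C_{12}|$, the shape regularity and $\Lambda$.

**Lemma 2.2.** *The function $\varphi$ is concave, belongs to $W^{2,3/2}(\Omega)$, and satisfies $|\nabla\varphi|\le\min\{\kappa,\mu/\kappa\}$. Moreover,*

$$\tfrac12(\epsilon\mu-\beta\cdot\nabla\varphi)+\alpha\varphi\ge m, \tag{10}$$
$$|||v|||^2\le a(v,\varphi v)+\gamma\|v\|_\Gamma^2\qquad\forall v\in H^1(\Omega). \tag{11}$$

*Under (H), we have on each element $K$*

$$\kappa h_K\lesssim\varphi_K,\qquad \varphi_K\min\{1,\delta/h_K\}\lesssim\varphi\lesssim\varphi_K,\qquad\mu_K\lesssim\min\{\textstyle\inf_K\mu,\ \kappa/h_K\}. \tag{12}$$

*The affine function $p$ with the same mean and mean gradient as $\varphi$ on $K$ then satisfies*

$$\begin{aligned}\|\varphi-p\|_K+h_K^{1/2}\|\varphi-p\|_{\partial K}&\lesssim h_K^2|K|^{1/2}\mu_K,\\ h_K^{-1}\|\nabla(\varphi-p)\|_{L^1(K)}+\|\nabla(\varphi-p)\|_{L^1(\partial K)}&\lesssim|K|\mu_K.\end{aligned} \tag{13}$$

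*Proof.* Put $w_i=\varphi/\varphi_i$. Then $\sum w_i=1$, $\varphi=\sum w_i^2\varphi_i$ and $\nabla\varphi=\sum w_i^2\nabla\varphi_i$. Differentiating again gives

$$D^2\varphi=\sum_iw_i^2D^2\varphi_i-\frac1\varphi\sum_{i,j}w_iw_j\,(w_i\nabla\varphi_i-w_j\nabla\varphi_j)^{\otimes2}. \tag{14}$$

Thus $\varphi$ is concave and $|D^2\varphi|\le\mu$. With $S=\sum w_i^2e^{-\kappa\delta_i}\le1$, we have $|\nabla\varphi|\le\kappa S$ and $\mu\ge\kappa^2S$. Therefore

$$\tfrac14\epsilon\mu-\tfrac12b|\nabla\varphi|+\alpha\varphi\ \ge\ \tfrac12\kappa\sqrt{\alpha\epsilon}\,S+\alpha\varphi\ \ge\ \alpha(S+\varphi)=\alpha\sum w_i^2\ \ge\ \alpha/M,$$

which is (10).

At a given point, order the facets so that $\delta_1\le\delta_2\le\dots$, and call the second smallest distance $\delta_*$. This is a 1-Lipschitz function. The facet normals are distinct, so for $i\ne j$

$$|w_i\nabla\varphi_i-w_j\nabla\varphi_j|^2\approx w_i^2|\nabla\varphi_i|^2+w_j^2|\nabla\varphi_j|^2.$$

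Also $w_1\ge1/M$ and $w_iw_j/\varphi\le1/\varphi_2$ for $i\neq j$. Hence the trace of the double sum in (14), including the factor $1/\varphi$, is $\approx\kappa^2e^{-2\kappa\delta}/\varphi_2$. It follows that

$$\varphi\approx\min\{\kappa\delta,1\},\qquad\mu\approx\kappa e^{-\kappa\delta}(\kappa+1/\delta_*). \tag{15}$$

Two facet hyperplanes are transversal or a fixed distance apart. So the set $\{\delta_*<l\}$ meets a set of diameter $H$ in measure $\lesssim l^2H^{d-2}$. In particular, $\mu\in L^{3/2}(\Omega)$.

On the open facets, $\varphi=0$ and $\partial_n\varphi=-\kappa$. Integration by parts, first for smooth $v$ and then by density, yields

$$a(v,\varphi v)=\epsilon\|\varphi^{1/2}\nabla v\|^2+\int_\Omega\big(\tfrac12(\epsilon\mu-\beta\cdot\nabla\varphi)+\alpha\varphi\big)v^2-\gamma\|v\|^2_\Gamma .$$

This proves (11).

The first two statements in (12) follow from (15) and $\delta(x_K)\gtrsim h_K$. For the third, it suffices to show that the mean of $1/\delta_*$ on $K$ is $\lesssim\min\{1/\max_K\delta_*,\,1/h_K\}$. If $\max_K\delta_*\ge2h_K$, this follows from Lipschitz continuity. Otherwise it follows from the measure bound above.

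Finally, (13) follows by scaling from the Poincaré, Sobolev and trace inequalities for $W^{2,1}$ in dimension $d\le3$. ∎

Define the jump terms

$$\nu_K^2=\sum_{E\cap K\ne\emptyset}h_E^{-1}\|[\![y_h]\!]\|_E^2,\qquad (\nu^*_K)^2=\sum_{E\cap K\ne\emptyset}h_E^{-1}\|[\![z_h]\!]\|_E^2 .$$

Under (H), the averaging estimates of [22] and scaling of the local corrections give

$$\begin{aligned}h_K^{-1}\|s-y_h\|_K+\|\nabla(s-y_h)\|_K+\|q_h-\nabla y_h\|_K&\lesssim\nu_K,\\ h_K^{-1}\|t-z_h\|_K+\|\nabla(t-z_h)\|_K+\|p_h-\nabla z_h\|_K&\lesssim\nu^*_K.\end{aligned} \tag{16}$$

For the boundary correction in $t$, we used $h_E^{1/2}\|\lambda_h-\epsilon\partial_nz_h\|_E\lesssim\epsilon\nu_K^*$.

## 3. Goal-oriented error control

We begin with an exact representation. Put $Q(g)=\frac\omega2\|g\|_\Gamma^2-\langle\lambda_t,g\rangle_\Gamma$. Since $\tilde u$ minimizes $Q$ on $U^{ad}$,

$$Q(g)-Q(\tilde u)\ge\tfrac\omega2\|g-\tilde u\|_\Gamma^2\qquad\forall g\in U^{ad}. \tag{17}$$

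The corrected cost is

$$J_h^c=J(s,\tilde u)+R(t)+\langle\lambda_t,s-\tilde u\rangle_\Gamma .$$

**Theorem 3.1.** *For Lipschitz $g\in U^{ad}$ and $e=y(g)-s$,*

$$J(y(g),g)-J_h^c=R^*(e)+\tfrac12\|e\|^2+Q(g)-Q(\tilde u). \tag{18}$$

*Moreover, with $\Psi_h:=Q(u_h)-Q(\tilde u)\ge0$,*

$$J_h^c-J_h=R(t)+\langle\lambda_t,s-u_h\rangle_\Gamma-\Psi_h+\tfrac12\|(I-\Pi)(s-y^d)\|^2. \tag{19}$$

*Proof.* Since $a(e,t)=R(t)$ and $e=g-s$ on $\Gamma$, we have

$$(s-y^d,e)=R^*(e)+R(t)-\langle\lambda_t,g-s\rangle_\Gamma.$$

Inserting this into the expansion of $\frac12\|s-y^d+e\|^2$ gives (18). Identity (19) follows from $\Pi s=y_h$ and Pythagoras' theorem. ∎

Every term of (19) is computable, so a bound for $J(y,u)-J_h^c$ is also a bound for $J(y,u)-J_h$. The number $\Psi_h$ takes the place of the complementarity mismatch in [1], and the last term takes the place of the data oscillation.

### 3.1. Primal–dual weighted residuals

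For a face $E$ of $K$, let $K_E$ be the cone with base $E$ and apex $x_K$, and let $H_E$ be its height. Define

$$N_K(F,j)=\frac{h_K}{\sqrt{\epsilon\varphi_K}}\Big[\|F\|_K+3\Big(\sum_{E\subset\partial K,\ E\not\subset\Gamma}\frac1{H_E}\int_E\Big(\frac{\varphi_K}{\varphi}\Big)^{1/2}j^2\Big)^{1/2}\Big].$$

This is finite for $F\in L^2(K)$ and bounded $j$, because $\varphi$ is concave and positive inside every interior face.

**Lemma 3.2.** *Let $v\in H^1(K)$ have mean $\bar v$, and let $j$ be bounded and vanish on $\Gamma$. Then*

$$|(F,v-\bar v)_K+\langle j,v-\bar v\rangle_{\partial K}|\le N_K(F,j)\,\epsilon^{1/2}\|\varphi^{1/2}\nabla v\|_K .$$

*Proof.* Write the points of $K_E$ as $x=x_K+l(x'-x_K)$ with $x'\in E$ and $0<l<1$. The function $\Theta=1-l$ is concave on $K$, vanishes on $\partial K$, and satisfies $(x-x_K)\cdot\nabla\Theta=\Theta-1$.

We use the weighted Payne–Weinberger inequality [23]. For a log-concave weight on a convex set of diameter $H$, and functions of weighted mean zero, the weighted $L^2$ Poincaré constant is at most $H/\pi$.

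Let $w$ be $v$ minus its $\Theta$-weighted mean. Integrating $\nabla\cdot((x-x_K)\Theta w^2)$ over $K$ and using $|x-x_K|\le dh_K/(d+1)$, we find

$$\|w\|_K^2=\int_K\Theta\big((d+1)w^2+2w\,(x-x_K)\cdot\nabla w\big)\le\Big(\frac{d+1}{\pi^2}+\frac{2d}{(d+1)\pi}\Big)h_K^2\|\Theta^{1/2}\nabla v\|_K^2 .$$

The bracket is less than one for $d=2,3$. By concavity $\varphi\ge\varphi_K\Theta$, so

$$\|v-\bar v\|_K\le h_K\varphi_K^{-1/2}\|\varphi^{1/2}\nabla v\|_K. \tag{20}$$

Extend $j$ to $K_E$ by $\hat\jmath(x)=j(x')$. Since $dx=H_El^{d-1}\,dl\,dx'$, integration of $\partial_l(l^d(v-\bar v))$ gives

$$\langle j,v-\bar v\rangle_E=\frac1{H_E}\int_{K_E}\hat\jmath\,\big(d\,(v-\bar v)+(x-x_K)\cdot\nabla v\big). \tag{21}$$

Put $I_E=\int_E(\varphi_K/\varphi)^{1/2}j^2$. Concavity gives $\varphi\le(d+1)\varphi_K\le4\varphi_K$ on $K$. Hence

$$\|\hat\jmath\|^2_{K_E}=\frac{H_E}{d}\|j\|_E^2\le\frac{2H_E}{d}I_E.$$

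Concavity also gives $\varphi(x)\ge2\big(l(1-l)\varphi_K\varphi(x')\big)^{1/2}$. As $\int_0^1l^{d+1/2}(1-l)^{-1/2}dl\le5\pi/16<1$, we obtain

$$\int_{K_E}\frac{\hat\jmath^{\,2}|x-x_K|^2}{\varphi}\le\frac{9}{32}\,\frac{H_Eh_K^2}{\varphi_K}\,I_E .$$

Apply the Cauchy–Schwarz inequality in (21), sum over the disjoint cones, and use (20). The resulting factor is at most $\sqrt6+\sqrt{9/32}<3$. ∎

The indicators are

$$\eta_{y,K}^2=N_K(\varphi F_K,\varphi j_K)^2+\frac{R_K(\varphi)^2}{|K|^2}\int_K\frac1m,\qquad\eta_{z,K}=N_K(F_K^*,j_K^*).$$

We set

$$\eta_y=\Big(\sum_K\eta_{y,K}^2\Big)^{1/2}+\gamma^{1/2}\|s-\tilde u\|_\Gamma,\qquad\eta_z=\Big(\sum_K\eta_{z,K}^2\Big)^{1/2}.$$

**Theorem 3.3.** *On every conforming simplicial mesh of the convex polytope $\Omega$,*

$$-\eta_y\eta_z-\frac{\gamma}{2\omega}\eta_z^2\ \le\ J(y,u)-J_h^c\ \le\ \eta_y\eta_z+\frac M{2\alpha}\eta_y^2 . \tag{22}$$

*Let $W=2\eta_y\eta_z+\frac{\gamma}{2\omega}\eta_z^2+\frac M{2\alpha}\eta_y^2$ be the width of this interval. Then*

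$$\tfrac\omega2\|u-\tilde u\|_\Gamma^2\le J(y(\tilde u),\tilde u)-J(y,u)\le W,\qquad\tfrac12\|y-s\|^2\le W. \tag{23}$$

*Proof.* Let $v\in H^1(\Omega)$. By (9), $R_K^*(v)=R_K^*(v-\bar v)$. For the state residual, we split

$$R_K(\varphi v)=R_K(\varphi(v-\bar v))+\bar vR_K(\varphi),\qquad|\bar v|\le|K|^{-1}\|m^{-1/2}\|_K\|m^{1/2}v\|_K .$$

Since $\varphi j_K$ vanishes on $\Gamma$, Lemmas 2.1 and 3.2 give

$$|R(\varphi v)|\le\Big(\sum_K\eta_{y,K}^2\Big)^{1/2}|||v|||,\qquad|R^*(v)|\le\eta_z|||v|||. \tag{24}$$

Let $g\in U^{ad}$ be Lipschitz and $e=y(g)-s$. Then $a(e,\varphi e)=R(\varphi e)$. By (11) and (24), $|||e|||\le(\sum_K\eta_{y,K}^2)^{1/2}+\gamma^{1/2}\|g-s\|_\Gamma$. Together with (18), this yields

$$|||e|||\le\eta_y+\gamma^{1/2}\|g-\tilde u\|_\Gamma, \tag{25}$$

$$\Big|J(y(g),g)-J_h^c-\tfrac12\|e\|^2-Q(g)+Q(\tilde u)\Big|\le\eta_z\big(\eta_y+\gamma^{1/2}\|g-\tilde u\|_\Gamma\big). \tag{26}$$

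Inequality (11) also gives

$$|||y(g)-y(g')|||\le\gamma^{1/2}\|g-g'\|_\Gamma \tag{27}$$

for all Lipschitz $g,g'$. By density, (25) and (26) therefore hold for all $g\in U^{ad}$.

Take $g=\tilde u$. Since $\|e\|^2\le(M/\alpha)|||e|||^2$, we get

$$J(y,u)\le J(y(\tilde u),\tilde u)\le J_h^c+\eta_y\eta_z+\frac M{2\alpha}\eta_y^2 .$$

Now take $g=u$ and put $x=\|u-\tilde u\|_\Gamma$. By (17),

$$J(y,u)-J_h^c-\tfrac12\|y-s\|^2\ge-\eta_y\eta_z-\gamma^{1/2}\eta_zx+\tfrac\omega2x^2\ge-\eta_y\eta_z-\frac\gamma{2\omega}\eta_z^2 .$$

These two inequalities prove (22) and both bounds by $W$ in (23). The remaining inequality in (23) is the strong convexity of the reduced cost at its minimizer. ∎

### 3.2. Reliability and efficiency

Put $\zeta=(z-t)/\varphi$, and let $|||\cdot|||_K$ denote the restriction of the norm to $K$. The local estimator and the local error are

$$\eta_K^2=\eta_{y,K}^2+\eta_{z,K}^2+\gamma\|s-\tilde u\|^2_{\partial K\cap\Gamma},$$

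$$\mathcal E_K^2=|||y-s|||_K^2+|||\zeta|||_K^2+\gamma\|u-s\|_{\partial K\cap\Gamma}^2+\gamma^{-1}\|\lambda-\lambda_t\|_{\partial K\cap\Gamma}^2 .$$

Let $\Pi'$ be the elementwise $L^2$ projection onto polynomials of degree $k+2d+2$, and set

$$\mathrm{osc}_K=h_K\sqrt{\frac{\varphi_K}\epsilon}\,\|F_K-\Pi'F_K\|_K+\frac{h_K\|F_K^*-\Pi'F_K^*\|_K}{\sqrt{\epsilon\varphi_K}}+\frac{\|(\beta-\beta_K)(s-y_h)\|_K}{\sqrt\epsilon}.$$

For constant $\beta$, this involves only the oscillation of $f$ and $y^d$. Finally, let $\mathcal N(K)$ consist of $K$ and its face neighbours.

**Theorem 3.4.** *On every conforming simplicial mesh,*

$$\begin{aligned}\max\{|||y-s|||,\ \gamma^{1/2}\|u-s\|_\Gamma\}&\le\eta_y+(2\gamma W/\omega)^{1/2},\\ \max\{|||\zeta|||,\ \gamma^{-1/2}\|\lambda-\lambda_t\|_\Gamma\}&\le\eta_z+(2MW/\alpha)^{1/2}.\end{aligned} \tag{28}$$

*Under (H),*

$$\eta_K\le C\sum_{K'\in\mathcal N(K)}\Big(\mathcal E_{K'}+(\epsilon\varphi_{K'})^{1/2}\nu_{K'}+(\epsilon/\varphi_{K'})^{1/2}\nu^*_{K'}+\mathrm{osc}_{K'}\Big). \tag{29}$$

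*The constant $C$ depends only on the quantities listed after (H), on $\alpha$ and $\omega$, and on an upper bound for $\gamma$.*

*Proof.* **Reliability.** The first line of (28) follows from (23), (25) and the triangle inequality.

For $\sigma>0$, the function $v=(z-t)/(\varphi+\sigma)$ lies in $H_0^1(\Omega)$. By (11) and $a(v,v)\ge0$,

$$|||v|||^2\le a(v,z-t)=(y-s,v)+R^*(v)\le\big((M/\alpha)^{1/2}\|y-s\|+\eta_z\big)|||v|||.$$

Fatou's lemma as $\sigma\to0$, together with (23), bounds $|||\zeta|||$.

Next let $g$ be Lipschitz and $v=y(g)-y(0)$. Then $a(v,z)=a(v,t)=0$, so Green's formula gives

$$\langle\lambda-\lambda_t,g\rangle_\Gamma=-(y-s,v)-R^*(v).$$

By (23), (24) and (27), this completes (28).

**Reduction to standard residuals.** Put

$$\vartheta_K=h_K\|F_K\|_K+h_K^{1/2}\|j_K\|_{\partial K},\qquad\vartheta^*_K=h_K\|F^*_K\|_K+h_K^{1/2}\|j^*_K\|_{\partial K}.$$

On an interior face, $\delta\gtrsim\operatorname{dist}(\cdot,\partial E)$. So (12) gives $\int_E(\varphi_K/\varphi)^{1/2}\lesssim|E|$. Since $j_K$ and $j_K^*$ are polynomials on each face, inverse estimates apply to them.

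With $p$ from (13), we have $|\nabla p|^2\le\mu_K$. By (9),

$$|R_K(\varphi)|\lesssim|K|^{1/2}\big(h_K\mu_K\vartheta_K+\mu_K^{1/2}\|(\beta-\beta_K)(s-y_h)\|_K\big).$$

Moreover, (12) gives $m\gtrsim\epsilon\mu_K$ on $K$ and $h_K^2\mu_K\lesssim\varphi_K$. Altogether,

$$\eta_{y,K}\lesssim(\varphi_K/\epsilon)^{1/2}\vartheta_K+\epsilon^{-1/2}\|(\beta-\beta_K)(s-y_h)\|_K,\qquad\eta_{z,K}\lesssim(\epsilon\varphi_K)^{-1/2}\vartheta_K^*. \tag{30}$$

The definition of $\sigma_K$, (16) and $bh_K\lesssim\epsilon$ imply

$$h_K^{1/2}\|j_K\|_{\partial K}\lesssim h_K^{1/2}\|\epsilon[\![\nabla s]\!]\|_{\partial K\setminus\Gamma}+\epsilon\sum_{K'\in\mathcal N(K)}\nu_{K'}. \tag{31}$$

The same inequality holds for $j_K^*$, with $t$ and $\nu^*$.

**Bubble estimates.** Let $S$ be either $K$, or the union of $K$ and its neighbour across an interior face. Let $\chi$ be the corresponding element or face bubble, scaled to have maximum one. For a polynomial $p$ of bounded degree, put $w=\chi^2p$ and $|p|_S=|S|^{1/2}\|p\|_{L^\infty(S)}$.

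The weights $\varphi_K$ of neighbouring elements are comparable, and (12) gives $\chi\lesssim\varphi/\varphi_K$. Hence

$$\|\varphi^{-1/2}w\|+h_K\|\varphi^{-1/2}\nabla w\|\lesssim\varphi_K^{-1/2}|p|_S.$$

Using $bh_K\lesssim\epsilon$ and $\alpha h_K^2\lesssim\epsilon$, we obtain

$$|R(w)|=|\epsilon(\nabla e,\nabla w)+(\beta\cdot\nabla e+\alpha e,w)|\lesssim(\epsilon/\varphi_K)^{1/2}h_K^{-1}|||e|||_S\,|p|_S$$

for $e=y(g)-s$ with $g$ Lipschitz. By (27), this also holds for $e=y-s$.

For the adjoint, $R^*(w)=a(w,\varphi\zeta)-(y-s,w)$, and

$$a(w,\varphi\zeta)=\epsilon(\varphi\nabla\zeta,\nabla w)-\big((\epsilon\nabla\varphi+\varphi\beta)\cdot\nabla\zeta,w\big)+\big((\epsilon\mu-\beta\cdot\nabla\varphi+\alpha\varphi)\zeta,w\big).$$

To justify this integration by parts, cut $w$ off near $\Gamma$ and use dominated convergence. Now $|\nabla\varphi|\le\kappa\lesssim\varphi_K/h_K$, $|\beta\cdot\nabla\varphi|\le\epsilon\mu/2$ and $\mu_K\lesssim\varphi_K/h_K^2$. Therefore

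$$|R^*(w)|\lesssim\big((\epsilon\varphi_K)^{1/2}h_K^{-1}|||\zeta|||_S+\|y-s\|_S\big)|p|_S .$$

Following [24], choose first $p=\Pi'F_K$ and then a polynomial extension of $\epsilon[\![\nabla s]\!]$, and do the same for the adjoint. Using (31), we find

$$\vartheta_K\lesssim\sum_{K'\in\mathcal N(K)}\Big((\epsilon/\varphi_K)^{1/2}|||y-s|||_{K'}+\epsilon\nu_{K'}+h_K\|F_{K'}-\Pi'F_{K'}\|_{K'}\Big),$$

$$\vartheta^*_K\lesssim\sum_{K'\in\mathcal N(K)}\Big((\epsilon\varphi_K)^{1/2}|||\zeta|||_{K'}+h_K\|y-s\|_{K'}+\epsilon\nu^*_{K'}+h_K\|F^*_{K'}-\Pi'F^*_{K'}\|_{K'}\Big).$$

Insert these bounds into (30), and note that $h_K^2/(\epsilon\varphi_K)\lesssim1/(\epsilon\kappa^2)\le1/(4\alpha)$. Finally, $|s-\tilde u|\le|s-u|+|\lambda-\lambda_t|/\omega$ on $\Gamma$. This proves (29). ∎

### 3.3. Nonconvex polygons

The discretization, the reconstructions, Lemma 2.1 and Theorem 3.1 do not use convexity. Put $\delta_K=\operatorname{dist}(x_K,\Gamma)$ and

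$$\bar\eta^2=\sum_K\big(\delta_K\vartheta_K^2+\delta_K^{-1}(\vartheta_K^*)^2\big)+\|s-y_h\|^2+\|s-\tilde u\|_\Gamma^2 .$$

**Theorem 3.5.** *Let $\Omega$ be any bounded Lipschitz polygon. Then*

$$|J(y,u)-J_h^c|+\|u-\tilde u\|_\Gamma^2+\|y-s\|^2\le C\bar\eta^2,$$

*where $C$ depends only on $\Omega$, the coefficients, $\omega$, $k$ and the shape regularity.*

*Proof.* In this proof, constants have the stated dependence, $\delta_*$ is the distance to the corners, and

$$|||v|||^2=\|\delta^{1/2}\nabla v\|^2+\|\delta_*^{-1/2}v\|^2.$$

Choose a Lipschitz function $\varphi\approx\delta$ with $|D^2\varphi|\lesssim1/\delta_*$. To construct it, take $\delta_*\sin(\pi\phi/\theta_i)$ near a corner of angle $\theta_i$, where $\phi$ is the polar angle. Take $\delta$ near the other boundary points and $1$ in the interior, and glue by a partition of unity.

On $K$ we have $\delta_K\Theta\lesssim\delta\lesssim\delta_K$. On the cone $K_E$ of an interior edge we have $\delta\gtrsim\delta_K\operatorname{dist}(\cdot,\partial E)/h_K$, so that $\int_{K_E}\delta^{-1}\lesssim h_K^2/\delta_K$. Thus the proof of (20) and identity (21) give

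$$|R_K^*(v)|\lesssim\delta_K^{-1/2}\vartheta_K^*\|\delta^{1/2}\nabla v\|_K,\qquad|R_K(\varphi(v-\bar v))|\lesssim\delta_K^{1/2}\vartheta_K\|\delta^{1/2}\nabla v\|_K .$$

Affine approximation and (9) show that, for $w\in W^{2,1}(K)$,

$$|R_K(w)|\lesssim\vartheta_K\|D^2w\|_{L^1(K)}+\|s-y_h\|_K\|\nabla w\|_K. \tag{32}$$

We also have

$$\int_K\delta_*^{-1}\lesssim \frac{h_K^2}{\max_K\delta_*}\lesssim h_K,\qquad |\bar v|\lesssim h_K^{-1}\big(\max_K\delta_*\big)^{1/2}\|\delta_*^{-1/2}v\|_K.$$

Applying (32) to $w=\varphi$, we conclude that $|R(\varphi v)|+|R^*(v)|\lesssim\bar\eta\,|||v|||$.

Let $e=y(g)-s$ with $g\in U^{ad}$ Lipschitz. Integration by parts in $a(e,\varphi e)=R(\varphi e)$ gives

$$\|\delta^{1/2}\nabla e\|^2\lesssim\bar\eta\,|||e|||+\|\delta_*^{-1/2}e\|^2+\|e\|_\Gamma^2. \tag{33}$$

Let $\psi\in H_0^1(\Omega)$ solve $A^*\psi=e/\delta_*$. All angles are below $2\pi$, so Kondrat'ev's theorem [25, Ch. 2] applies. For the Dirichlet Laplacian it states that

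$$\|\delta_*^{1/2}D^2\psi\|+\|\delta_*^{-1/2}\nabla\psi\|\lesssim\|\delta_*^{1/2}\Delta\psi\|.$$

The lower-order terms of $A^*$ are controlled by the energy estimate, so the right-hand side is $\lesssim\|\delta_*^{-1/2}e\|$. The trace inequality on dyadic annuli gives the same bound for $\|\partial_n\psi\|_\Gamma$.

By Green's formula, (32), and $\|D^2\psi\|_{L^1(K)}\lesssim h_K^{1/2}\|\delta_*^{1/2}D^2\psi\|_K$,

$$\|\delta_*^{-1/2}e\|^2=R(\psi)-\epsilon\langle\partial_n\psi,e\rangle_\Gamma\lesssim(\bar\eta+\|e\|_\Gamma)\|\delta_*^{-1/2}e\|.$$

With (33), this gives $|||e|||\lesssim\bar\eta+\|g-\tilde u\|_\Gamma$. Thus (25) and (26) hold up to constants, with $\bar\eta$ in place of $\eta_y$ and $\eta_z$. The proof concludes as for Theorem 3.3. ∎

## 4. Order of convergence

We now determine how fast the enclosure shrinks. The domain is again convex, and the meshes are quasi-uniform with size $h$. Constants may depend on all data and on the solution. We write $X\lessapprox Y$ if $X\le C(1+|\log h|)^CY$.

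**Theorem 4.1.** *Suppose that $y\in H^{r+1/2}(\Omega)$ and $z\in H^{r+3/2}(\Omega)$ with $1/2\le r<1$. Then*

$$W+\|u-u_h\|_\Gamma^2+\|y-y_h\|^2\lessapprox h^{2r}.$$

*If also $y^d\in H^r(\Omega)$, then $|J(y,u)-J_h|\lessapprox h^{2r}$.*

On a convex polygon with largest angle $\theta$ and $y^d\in H^1(\Omega)$, these hypotheses hold for every $r\in[1/2,\min\{1,\pi/\theta-1/2\})$; see [13, Theorem 2.2]. The control order is then that of [14].

The proof rests on weighted discrete stability; compare [17]. For $L\ge1$, put $\rho=\varphi+Lh$ and $\rho_K=\rho(x_K)$. For $v\in V_h$ with boundary datum zero, define

$$|v|_K^2=\|\nabla v\|_K^2+h^{-1}\|[\![v]\!]\|_{\partial K}^2,\qquad\|v\|_+^2=\sum_K\rho_K|v|_K^2+\|v\|^2,\qquad\|v\|_-^2=\sum_K\rho_K^{-1}|v|_K^2 .$$

Let $v^c\in H_0^1(\Omega)$ be the nodal average of $v$ with zero boundary values. By [22],

$$h^{-1}\|v-v^c\|_K+h^{-1/2}\|\hat v-v^c\|_{\partial K}+\|\nabla v^c\|_K\lesssim\sum_{K'\cap K\neq\emptyset}|v|_{K'}. \tag{34}$$

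**Lemma 4.2.** *There is an $L$, independent of $h$, such that for all $v,w\in V_h$*

$$\|v\|_+\lessapprox\sup_{w'\in V_h}\frac{B(v,0;w')}{\|w'\|_-},\qquad\|w\|_-\lessapprox\sup_{v'\in V_h}\frac{B(v',0;w)}{\|v'\|_+}.$$

*Proof.* Put $X^2=\sum_K\rho_K|v|_K^2+\|m^{1/2}v\|^2$. Until $L$ is fixed, all constants are independent of $L$. Since $h\le\rho_K/L$, and by (12),

$$\sum_K\big(h|v|_K^2+h\mu_K\|v\|_K|v|_K\big)\lesssim L^{-1/2}X^2. \tag{35}$$

We first evaluate $B(v,0;\rho v)$, extending (4) to piecewise $H^1$ functions. Write $Gv=G(v,0)$. From (4) and $|\rho-\rho_K|\lesssim h$ on $K$,

$$(Gv,G(\rho v,0))_K=\rho_K\|Gv\|_K^2+(v\nabla\varphi,Gv)_K+O(h|v|_K^2).$$

The first term and the penalty together control $\sum_K\rho_K|v|_K^2$. For the second term, use (4) with $\mathbf w=\Pi(v\nabla\varphi)$ and integrate by parts:

$$(v\nabla\varphi,Gv)_K=\tfrac12(\mu,v^2)_K+\tfrac12\langle\partial_{n_K}\varphi,\hat v^2-(\hat v-v)^2\rangle_{\partial K}+\langle\hat v-v,(\Pi-I)(v\nabla\varphi)\cdot n_K\rangle_{\partial K}.$$

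The terms with $\hat v^2$ cancel in the sum over $K$, and those with $(\hat v-v)^2$ are $O(h|v|_K^2)$. In the last term we may replace $\varphi$ by $\varphi-p$, with $p$ from (13). By (13) and inverse estimates, this term is $O(h\mu_K\|v\|_K|v|_K)$.

The convective part of $B(v,0;\rho v)$ equals

$$-\tfrac12(\beta\cdot\nabla\varphi,v^2)+\tfrac12\sum_K\langle\rho\,\beta\cdot n_K,\tilde v^2-(\tilde v-v)^2\rangle_{\partial K},$$

and the sum is nonnegative by upwinding. Hence (10) and (35) give

$$B(v,0;\rho v)\ge(c_0-CL^{-1/2})X^2\quad\text{with }c_0>0.$$

Now take $w=\Pi(\rho v)$. Since $k\ge1$, on $K$ we have

$$\xi:=\rho v-w=(I-\Pi)\big[(\varphi-p)\bar v+(\rho-\rho_K)(v-\bar v)\big].$$

By (13),

$$h^{-1}\|\xi\|_K+h^{-1/2}\|\xi\|_{\partial K}\lesssim h\mu_K\|v\|_K+h|v|_K.$$

The form $B(v,0;\xi)$ can be written without derivatives of $\xi$, by (4) and by integrating the convective term by parts. Its reaction term vanishes. So (35) gives $|B(v,0;\xi)|\lesssim L^{-1/2}X^2$. Fixing $L$ large, we obtain $B(v,0;w)\gtrsim X^2$.

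Writing $w=\rho_Kv+\Pi((\rho-\rho_K)v)$ shows that $\|w\|_-\lesssim X+\|\rho^{-1/2}v\|$. The region where $\delta=\delta_i$ is a union of normal segments starting on the $i$th facet. On each of them,

$$|v^c(l)|^2\le\log(1+l/h)\int_0^l(l'+h)|\nabla v^c|^2\,dl' .$$

Divide by $l+h$, integrate, and use (34). This gives $\|\rho^{-1/2}v\|\lessapprox X$, and the first inequality follows. The second is its transpose, since $V_h$ is finite dimensional. ∎

*Proof of Theorem 4.1.* **Approximation.** Let $y_I$ and $z_I\in H_0^1(\Omega)$ be the piecewise linear Scott–Zhang interpolants [26]. Let $\Omega_K$ be the intersection of $\Omega$ with a ball of radius $C_0h$ about $x_K$, where $C_0$ is large enough to cover the interpolation patches of $K$ and its neighbours. Put

$$Y_K=\inf_{\mathbf c\in\mathbb R^d}\|\nabla y-\mathbf c\|_{\Omega_K}+h\big(\|f\|_K+\|y\|_{H^1(\Omega_K)}\big),\qquad Z_K=h\|z\|_{H^2(\Omega_K)}.$$

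Then

$$h^{-1}\|y-y_I\|_K+\|\nabla(y-y_I)\|_K+h^{1/2}\|[\![\nabla y_I]\!]\|_{\partial K\setminus\Gamma}\lesssim Y_K,$$

and likewise for $z$ with $Z_K$. We claim that

$$\sum_K\rho_KY_K^2+\sum_K\rho_K^{-1}Z_K^2\lesssim h^{2r}. \tag{36}$$

For $z$, use $h^2/(\delta+h)\le h^{2r}\delta^{1-2r}$ and the Hardy inequality [27, §1.4.4]

$$\|\delta^{-\sigma}v\|\lesssim\|v\|_{H^\sigma(\Omega)},\qquad 0\le\sigma<\tfrac12,$$

with $\sigma=r-1/2$.

For $y$, first consider elements with $\delta(x_K)\le2C_0h$. There $\rho_K\lesssim h$, and the infimum in $Y_K$ is $\lesssim h^{r-1/2}\|\nabla y\|_{H^{r-1/2}(\Omega_K)}$. On the other elements, the infimum is $\lesssim h\|D^2y\|_{\Omega_K}$ and $\rho_Kh^2\lesssim h^{2r}\delta^{3-2r}$. Interior regularity on a Whitney covering gives

$$\|\delta^{3/2-r}D^2y\|\lesssim\|y\|_{H^{r+1/2}}+\|\Delta y\|<\infty.$$

This proves (36). Elementwise trace inequalities then give

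$$\|y-y_I\|+\|u-y_I\|_\Gamma+\|\lambda-\epsilon\partial_nz_I\|_\Gamma\lesssim h^r.$$

**Consistency.** We compare test functions with their conforming averages, as in [28]. With sums over interior faces,

$$(f,w)-B(y_I,y_I|_\Gamma;w)=a(y-y_I,w^c)+(f-\beta\cdot\nabla y_I-\alpha y_I,w-w^c)-\sum_E\langle\epsilon[\![\nabla y_I]\!],\hat w-w^c\rangle_E,$$

$$(y-y^d,v)-B(v,0;z_I)=a(v^c,z-z_I)+(A^*z+\beta\cdot\nabla z_I-\alpha z_I,v-v^c)-\sum_E\langle\epsilon[\![\nabla z_I]\!],\hat v-v^c\rangle_E .$$

By (34) and (36), these expressions are $\lesssim h^r\|w\|_-$ and $\lesssim h^r\|v\|_+$, respectively. For $g\in U_h$ we also have

$$|B(0,g;w)|\lesssim\|g\|_\Gamma\|w\|_-,\qquad B(0,g;z_I)=\langle\epsilon\partial_nz_I,g\rangle_\Gamma.$$

Let $y'$ solve (5a) with datum $g\in U_h$. Let $(z',\lambda')$ solve (5b) with $y_h$ replaced by some $y''\in L^2(\Omega)$. Lemma 4.2 now yields

$$\|y'-y_I\|_+\lessapprox h^r+\|g-u\|_\Gamma,\qquad\|z'-z_I\|_-+\|\lambda'-\lambda\|_\Gamma\lessapprox h^r+\|y''-y\|. \tag{37}$$

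**The control.** Let $\bar u\in U_h^{ad}$ be the facewise mean of $u$. Since $u$ and $\lambda$ belong to $H^r$ on each facet,

$$\|u-\bar u\|_\Gamma\lesssim h^r,\qquad|\langle\omega u-\lambda,u-\bar u\rangle_\Gamma|\lesssim h^{2r}. \tag{38}$$

Take $g=\bar u$ and $y''=y$ in (37), so that $\|y'-y\|+\|\lambda'-\lambda\|_\Gamma\lessapprox h^r$. By (5a) and (5b),

$$0=B(y_h-y',u_h-\bar u;z_h-z')=(y_h-y,y_h-y')+\langle\lambda_h-\lambda',u_h-\bar u\rangle_\Gamma .$$

Combine this with (5c), with $\langle\omega u-\lambda,u_h-u\rangle_\Gamma\ge0$, and with (38). The result is

$$\omega\langle u_h-u,u_h-\bar u\rangle_\Gamma+(y_h-y,y_h-y')\le\langle\lambda'-\lambda,u_h-\bar u\rangle_\Gamma+Ch^{2r}.$$

Young's inequality gives $\|u-u_h\|_\Gamma+\|y-y_h\|\lessapprox h^r$. Applying (37) once more,

$$\|y_h-y_I\|_++\|z_h-z_I\|_-+\|\lambda-\lambda_h\|_\Gamma\lessapprox h^r. \tag{39}$$

**The estimator.** On $\Gamma$, write $y_h-u_h=(y_h-y_I)+(y_I-u_h)$. Then (39) gives

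$$\sum_K\big(\rho_K\nu_K^2+\rho_K^{-1}(\nu_K^*)^2\big)\lessapprox h^{2r}.$$

By (16) and (7), it follows that $\|s-y_h\|$, $\|s-u_h\|_\Gamma$ and $\|\lambda_t-\lambda_h\|_\Gamma$ are $\lessapprox h^r$. Hence so are $\|u-\tilde u\|_\Gamma$ and $\|s-\tilde u\|_\Gamma$.

By (31) and inverse estimates for $s-y_I$ and $t-z_I$,

$$\vartheta_K\lesssim\sum_{K'\in\mathcal N(K)}\big(\|\nabla(s-y_I)\|_{K'}+\nu_{K'}+Y_{K'}\big)+h\|s-y_I\|_K,$$

$$\vartheta^*_K\lesssim\sum_{K'\in\mathcal N(K)}\big(\|\nabla(t-z_I)\|_{K'}+\nu^*_{K'}+Z_{K'}\big)+h\|t-z_I\|_K+h\|s-y\|_K .$$

Therefore (16), (36) and (39) give

$$\sum_K\big(\rho_K\vartheta_K^2+\rho_K^{-1}(\vartheta_K^*)^2\big)\lessapprox h^{2r}.$$

Since $\rho_K\approx\varphi_K$, estimate (30) proves $W\lessapprox h^{2r}$.

**The cost.** By (22), it remains to bound the four terms in (19). By (9) and (16),

$$|R(t)|\le\sum_K\big(|R_K(t-z_h)|+|R_K(z_h)|\big)\lesssim\sum_K\big(\vartheta_K\nu_K^*+h^2\nu_K\|\nabla z_h\|_K\big)\lessapprox h^{2r}.$$

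By (7), $\langle\lambda_t,s-u_h\rangle_\Gamma=\langle\lambda_t-\lambda_h,s-u_h\rangle_\Gamma$, whose modulus is $\lessapprox h^{2r}$. Convexity of $Q$ and the two variational inequalities give

$$0\le\Psi_h\le\langle\omega u_h-\lambda_h,\bar u-u\rangle_\Gamma+\langle\lambda_h-\lambda_t,u_h-u\rangle_\Gamma+\langle\lambda-\lambda_t,u-\tilde u\rangle_\Gamma\lessapprox h^{2r},$$

where we used (38) and (39). Finally, $\|(I-\Pi)(s-y^d)\|\le\|s-y_h\|+Ch^r$ when $y^d\in H^r(\Omega)$. ∎

## 5. Conclusions

On convex polytopes, the unknown weights and active sets in the goal-oriented estimate of [1] can be removed. The resulting interval provably contains the optimal cost, and its width also bounds the squared control error. The indicators $\eta_K$ can be used for marking, and $W$ provides a stopping criterion.

Several limitations remain. The guarantee presupposes exact integration and exact solution of (5a) and (5b). Efficiency is proved relative to the norm error, jumps and oscillation, not relative to the cost error, and its constant depends on $\Lambda$. On nonconvex polygons we prove only reliability, with a non-explicit constant. We have not proved convergence of the adaptive loop, and we report no computations.
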